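# Strongly convergent dynamic programming: how accurately must the transition law be known?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with total reward Markov decision processes whose transition law is known only approximately. For a known law, Van Hee and Van der Wal (1977) studied two convergence conditions. The weaker one, called strong convergence, bounds a sum $w_a$ of absolute values of expected rewards, with weights $a_n\to\infty$. The other bounds the sum $z_a$ in which the absolute value is taken inside the expectation. The weaker condition suffices for successive approximations and policy iteration. If it holds uniformly, it also gives an $\varepsilon$-optimal stationary strategy (their theorem 6). Their construction needs a one-step accuracy of order $\varepsilon/N$, where $N$ is the time after which the remaining reward is of order $\varepsilon$.

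We show that this requirement cannot be improved. If only a bound on $w_a$ is given, every method needs the transition law with an accuracy of order $\varepsilon/N$. If a bound on $z_a$ is given and the action set is finite, the accuracy can be relaxed, in Hellinger distance, to order $\varepsilon(\sum_{n=1}^N 1/a_n)^{-1/2}$, and no further. The same sum occurs in the proof of their theorem 7. For finite models we obtain corresponding upper and lower bounds on the number of simulated transitions.

The existence of nearly optimal stationary strategies was later proved under much weaker conditions, see Van der Wal (1984). Sharp simulation bounds are known when the process has a given time scale. For discounted models see Azar, Munos and Kappen (2013), Agarwal, Kakade and Yang (2020) and Li et al. (2020). For average rewards with bounded bias span and transient times see Zurek and Chen (2024).

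The closest result is that of Chen et al. (2023) on shortest path problems with nonnegative costs. If the optimal cost is of order one and the optimal expected hitting time is known to be at most $T$, then about $T/\varepsilon^2$ samples per state and action are necessary and sufficient. With neither such a bound nor a positive minimal cost, no finite number suffices. Our models have rewards of both signs and no bound on hitting times. Truncating them at time $N$ and using the finite horizon bound of Sidford et al. (2018) gives about $N^3/\varepsilon^2$ samples and a nonstationary strategy. Horizon-free bounds such as those of Zhang, Ji and Du (2022) count whole trajectories, whereas we count single transitions.

We now describe the framework. A *model* consists of a countable state space $S$, a finite action space $A$, a transition law $Q(j|i,u)$ and a reward function $r(i,u)$. A Markov strategy $R$ is a sequence of functions from $S$ to $A$. A stationary strategy repeats one function $f$. The state and action at time $n$ are $X_n$ and $A_n$, and $r_n:=r(X_n,A_n)$. We assume $\sup_R\mathbb E_R\sum_n r_n^+<\infty$ in each initial state, and put $v_R:=\mathbb E_R\sum_n r_n$ and $v:=\sup_R v_R$. The *loss* of $R$ is $\sup_i\,(v-v_R)(i)$.

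Let $a$ and $b$ be nondecreasing sequences of numbers with $a_0=1$, $a_n\to\infty$ and $0\le b_n\le a_n$. Throughout, $0<\varepsilon\le\varepsilon_0:=\min(1/2,\,1/a_1)$. We define:

i) $w_a:=\sup_R\sum_{n\ge0}a_n|\mathbb E_R r_n|$ and $z_b:=\sup_R\sum_{n\ge0}b_n\mathbb E_R|r_n|$;

ii) $\mathcal M(a,b)$, the class of models with $w_a\le1$ and $z_b\le1$ on $S$;

iii) $N=N(\varepsilon):=\max\{n: a_n\le1/\varepsilon\}$;

iv) $H=H(\varepsilon)$, the positive root of
$$H=\sum_{n=1}^N\min\{\sqrt H,\ 1/b_n\},\qquad 1/0:=\infty .$$

Division by $\sqrt H$ shows that the root exists and is unique. If $b_1\ge1$, it equals $\sum_{n=1}^N1/b_n$. Note that $|r|\le1$ in $\mathcal M(a,b)$.

The rewards and the weights are always known. Information on $Q$ comes in one of two forms. The first is an *estimate*, that is, a transition law $\hat Q$, whose error is measured by the Hellinger distance
$$d(Q,\hat Q):=\sup_{i,u}\Big(\sum_j\big(\sqrt{Q(j|i,u)}-\sqrt{\hat Q(j|i,u)}\,\big)^2\Big)^{1/2}.$$
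The estimate need not satisfy any convergence condition. The second, for finite $S$, is a *simulator*, which returns an independent draw from $Q(\cdot|i,u)$ when called at $(i,u)$. An algorithm with *budget* $M$ makes at most $M$ calls, which it may choose adaptively and at random.

Our results are as follows. For all $a$ and $b$, an error $d$ of order $\varepsilon/\sqrt H$ causes a minimax loss of order $\varepsilon$, with absolute constants. A budget of order $|S||A|H/\varepsilon^2$, times logarithmic factors, suffices for loss $14\varepsilon$. A budget of that order is necessary for loss $\varepsilon/32$ when $|S|\ge20N$ and $|A|\ge2$. For $a_n=\max(1,n)^\alpha$ and small $\varepsilon$, the bounds match up to logarithmic factors for all $|S|\ge5$ and $|A|\ge2$. The three main cases are:

| Condition | $b$ | $H$ | Calls per state and action for $a_n=\max(1,n)^\alpha$ |
|---|---|---|---|
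| $w_a\le1$ | $0$ | $N^2$ | $\varepsilon^{-2-2/\alpha}$ |
| $w_a\le1$ and $\sup_R\mathbb E_R\sum_n\lvert r_n\rvert\le1$ | $1$ | $N$ | $\varepsilon^{-2-1/\alpha}$ |
| $z_a\le1$ | $a$ | $\sum_{n=1}^N1/a_n$ | $\varepsilon^{-\max(2,\,1+1/\alpha)}$ |

The middle row is the analogue of the shortest path bound. Cancellation between rewards costs a further factor $N$. In the last row $H$ stays bounded exactly when $\sum1/a_n<\infty$.

Some notation remains. We write $\|\cdot\|$ for the supremum norm. For a bounded function $y$, we write $Qy(i,u)$ and $\operatorname{sd}_{i,u}(y)$ for its mean and standard deviation under $Q(\cdot|i,u)$. Finally,
$$\Gamma:=\sqrt H,\qquad \sigma_n:=\min\{1,\ 1/(\Gamma b_n)\},\quad 1\le n\le N .$$

## 2. Lower bounds

This section gives one family of models which is hard for both kinds of information. Strategies may here be randomized and may depend on the whole history. We begin with the properties of the numbers $\sigma_n$.

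**Lemma 1.**

i) $\sum_{n=1}^N\sigma_n=\Gamma$, $\ N\sigma_N\le\Gamma\le N$, and $\sum_{n=1}^N b_n\sigma_n^2\le1$.

ii) $\sigma_n\ge\varepsilon/\Gamma$, and hence $H\ge N\varepsilon$.

iii) $\sqrt x\le\sigma_n+\Gamma b_nx$ for $0\le x\le1$.

**Proof:**

i) The equality is the definition of $H$. The inequalities follow because $\sigma_n$ is nonincreasing, $\sigma_n\le1$ and $b_n\sigma_n\le1/\Gamma$.

ii) If $\sigma_n=1$, then $\Gamma\ge1\ge\varepsilon$. Otherwise $\sigma_n=1/(\Gamma b_n)\ge\varepsilon/\Gamma$. Summing over $n$ gives $H\ge N\varepsilon$.

iii) If $\sqrt x>\sigma_n$, then $\sigma_n<1$ and $\sqrt x\le x/\sigma_n=\Gamma b_nx$. □

Choose $0<\lambda\le1/2$ and put $h:=\lambda\varepsilon/\Gamma$, so that $h\le\sigma_n/2$ for all $n$. Choose positive integers $W_1,\dots,W_N$ and put $W_{N+1}:=1$. The *ladder* has the states
$$(n,j,s),\qquad 1\le n\le N+1,\quad 1\le j\le W_n,\quad s\in\{-1,0,1\},$$
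with reward $s/2$ for every action. It also has at least one absorbing state with reward $0$. The three states $(n,j,\cdot)$ form a *site* on level $n$.

Each site with $n\le N$ has a hidden parameter $\theta_{nj}\in A\cup\{*\}$. It names the favoured action, and $*$ means that no action is favoured. From this site, action $u$ leads to $(n+1,j',s')$. Here $j'$ is uniform on $\{1,\dots,W_{n+1}\}$, and independently
$$\mathbb P(s'=\pm1)=\tfrac12\big(\sigma_n^2\pm h\sigma_n\mathbf 1\{u=\theta_{nj}\}\big),\qquad \mathbb P(s'=0)=1-\sigma_n^2 .$$
From level $N+1$ the process moves to a fixed absorbing state.

Suppose the process starts in $(1,j,0)$ with $j$ uniform. Then site $(n,j)$ is visited with probability $1/W_n$ under every strategy. For a given strategy, let $\pi_{nj}$ be the conditional law of the action at this site, given that it is visited. This law depends only on the strategy and the parameters of the levels before $n$. In particular it does not depend on $\theta_{nj}$.

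**Lemma 2.**

Every ladder belongs to $\mathcal M(a,b)$. If all $\theta_{nj}$ lie in $A$, then $v(1,j,0)=\lambda\varepsilon/2$, and the loss of a strategy is at least $\frac12\lambda\varepsilon(1-G)$, where
$$G:=\sum_{n=1}^N\sum_{j=1}^{W_n}\omega_n\,\pi_{nj}(\theta_{nj}),\qquad \omega_n:=\frac{\sigma_n}{\Gamma W_n},\qquad \sum_{n,j}\omega_n=1 .$$

**Proof:**

Consider the reward following a transition from level $n\le N$. Its mean lies between $0$ and $h\sigma_n/2$, and its absolute value has mean $\sigma_n^2/2$. Whatever the initial state, it is received no later than time $n$. By lemma 1,
$$w_a\le\tfrac12+\tfrac12a_Nh\Gamma\le1,\qquad z_b\le\tfrac12b_0+\tfrac12\sum_{n=1}^Nb_n\sigma_n^2\le1 .$$
The mean is $h\sigma_n/2$ for the favoured action and $0$ for the others. So $v(1,j,0)=h\Gamma/2=\lambda\varepsilon/2$. Averaged over $j$, the given strategy earns $h\Gamma G/2$. □

**Theorem 1.**

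Let $0<\lambda\le1/2$. There are a finite state space, two actions, a reward function and an estimate $\hat Q$ with the following property. Every strategy has loss at least $\lambda\varepsilon/4$ for some law $Q$ which gives a model in $\mathcal M(a,b)$ and satisfies
$$d(Q,\hat Q)\le\lambda\varepsilon/\sqrt H .$$
Likewise, every function on $S$ has distance at least $\lambda\varepsilon/4$ from $v$ for some such $Q$.

**Proof:**

Take the ladder with all $W_n=1$, and let $\hat Q$ have all parameters equal to $*$. Since $(\sqrt q-\sqrt{\hat q})^2\le(q-\hat q)^2/\hat q$, every choice of parameters gives
$$d(Q,\hat Q)^2\le\max_n\ 2\,\frac{(h\sigma_n/2)^2}{\sigma_n^2/2}=h^2 .$$
Fix a strategy and draw the parameters independently and uniformly from $A$. Then $\mathbb EG=1/2$, so lemma 2 gives the first assertion. For the second, note that $v(1,1,0)$ equals $\lambda\varepsilon/2$ for these laws and $0$ for $Q=\hat Q$. □

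For $b=0$ the laws in this proof differ from $\hat Q$ by a relative error of at most $\lambda\varepsilon/N$ in each entry. So the accuracy $\varepsilon/N$ is necessary even if errors are measured in that stricter sense.

For a simulator we choose the widths so that no site has much weight. At each site we then use the averaging argument of Auer et al. (2002).

**Theorem 2.**

Let $|S|\ge20N$ and $|A|\ge2$. Suppose that, in every model of $\mathcal M(a,b)$ on $S$ and $A$, an algorithm with budget $M$ returns a strategy of loss at most $\varepsilon/32$ with probability at least $3/4$. Then
$$M\ge2^{-12}\,|S||A|\,H/\varepsilon^2 .$$

**Proof:**

Take $\lambda=1/2$, $W:=\lfloor|S|/5\rfloor\ge|S|/7$ and $W_n:=\lceil W\sigma_n/\Gamma\rceil$. Then $\omega_n\le1/W$. The ladder needs at most $3(W+N+1)+1\le|S|$ states, and we make the remaining states absorbing. Draw the parameters independently and uniformly from $A$. By lemma 2 the returned strategy has $G\ge7/8$ with probability at least $3/4$. Hence $\mathbb EG\ge21/32$.

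Put $\tau:=|A|/(128h^2)$. Fix a site $(n,j)$ and condition on all other parameters. Abort the algorithm when it is about to exceed $\tau$ calls at this site. Let $p(u):=\pi_{nj}(u)$ if it is not aborted, and $p(u):=0$ otherwise. Then $p$ is a function of the observations and the algorithm's own randomization, and $\sum_up(u)\le1$.

Let $\mathbb P_u$ be the law of these data when $\theta_{nj}=u$, for $u\in A\cup\{*\}$. Let $M_u$ count the calls with action $u$ at the site, so that $\sum_uM_u\le\tau$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_*\|\mathbb P_u)=-\frac{\sigma_n^2}{2}\log\Big(1-\frac{h^2}{\sigma_n^2}\Big)\,\mathbb E_*M_u\le h^2\,\mathbb E_*M_u .$$
By Pinsker's inequality and concavity of the square root,
$$\frac1{|A|}\sum_{u\in A}\mathbb E_u\,p(u)\le\frac1{|A|}+\sqrt{\frac{h^2\tau}{2|A|}}\le\frac9{16}.$$
So for the original algorithm, $\mathbb E\,\pi_{nj}(\theta_{nj})$ is at most $9/16$ plus the probability of more than $\tau$ calls at the site. In any run at most $M/\tau$ sites receive that many calls. Therefore
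$$\frac{21}{32}\le\mathbb EG\le\frac9{16}+\frac M{\tau W}.$$
Substituting $\tau=|A|H/(32\varepsilon^2)$ and $W\ge|S|/7$ completes the proof. □

## 3. Successive approximations with a random horizon

In this section the true model belongs to $\mathcal M(a,b)$ and $\hat Q$ is an arbitrary estimate. We describe a method which attains the lower bounds and returns a stationary strategy. It replaces a fixed horizon by a sum of geometric times. That device is known from Carr (1998) and, for shortest path problems, from Chen, Luo and Rosenberg (2022).

i) Put $K:=\min\{N,\lceil\log_2(1/\varepsilon)\rceil\}$, $\eta_1=\dots=\eta_K:=K/(6N)$ and $\eta_{K+1}:=1/(2N)$.

ii) Put $x_0:=0$. For $k=1,\dots,K+1$, let $x_k$ be the bounded solution of
$$x_k(i)=\max_u\{r(i,u)+\hat Qy_k(i,u)\},\qquad y_k:=(1-\eta_k)x_k+\eta_kx_{k-1}, \tag{3.1}$$
and let $\hat\phi_k(i)$ attain the maximum.

iii) Return $\hat v:=x_{K+1}$ and the stationary strategy $\hat f:=\hat\phi_{K+1}$.

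Each equation (3.1) is a discounted problem with discount factor $1-\eta_k$. Its bounded solution is unique and satisfies $\|x_k\|\le1/\eta_k+\|x_{k-1}\|$. Hence
$$B:=\max\{1,\|x_1\|,\dots,\|x_{K+1}\|\}\le8N .$$
The method does not use $b$. We analyse it under the assumption that, for all $i$, $u$ and $k$,
$$|(\hat Q-Q)y_k(i,u)|\le h\operatorname{sd}_{i,u}(y_k)+h^2B,\qquad h:=\frac{\varepsilon}{32\Gamma}. \tag{3.2}$$
Section 4 verifies (3.2) for both kinds of information.

We use theorem 1 and corollary 1 of Van Hee and Van der Wal (1977). For $w_a\le1$ they state that every Markov strategy satisfies
$$\sum_{t\ge n}|\mathbb E_Rr_t|\le1/a_n,\qquad |\mathbb E_Rv(X_n)|\le1/a_n. \tag{3.3}$$
By the first inequality the finite horizon values converge uniformly to $v$, so $v$ satisfies the optimality equation. Thus $g(i,u):=v(i)-r(i,u)-Qv(i,u)$ is nonnegative and vanishes for some action in each state. With $g_t:=g(X_t,A_t)$ we have
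$$v=\sum_{t<n}\mathbb E_R(r_t+g_t)+\mathbb E_Rv(X_n). \tag{3.4}$$

Next introduce an independent *clock* $k_t\in\{0,\dots,K+1\}$. From $k\ge1$ it moves to $k-1$ with probability $\eta_k$, and otherwise stays at $k$. State $0$ is absorbing, and $T$ is the time at which it is reached.

**Lemma 3.**

From every initial clock state, $\mathbb ET\le8N$. If $k_0=K+1$, then $\mathbb E(1/a_T)\le2\varepsilon$, and $\mathbb P(k_t=K+1)\ge1/2$ for $t\le N$.

**Proof:**

We have $\mathbb ET\le\sum_k1/\eta_k=8N$. Let $k_0=K+1$. If $T\le N$, the last $K$ downward moves occur within $N-1$ steps. This is impossible if $K=N$. Otherwise its probability is at most
$$\binom{N-1}{K}\Big(\frac K{6N}\Big)^K\le(e/6)^K\le2^{-K}\le\varepsilon .$$
So $\mathbb E(1/a_T)\le\varepsilon+1/a_{N+1}\le2\varepsilon$. Finally, $(1-1/(2N))^t\ge1/2$ for $t\le N$. □

A *clocked rule* $\phi=(\phi_1,\dots,\phi_{K+1})$ takes action $\phi_{k_t}(X_t)$ at each time $t<T$. All expectations below refer to the true law $Q$. Put
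$$x_k^\phi(i):=\mathbb E^\phi_{i,k}\sum_{t<T}r_t .$$
Given the path of the clock, a clocked rule acts as a Markov strategy. Hence
$$|x_k^\phi|\le1,\qquad \mathbb E^\phi_{i,k}\sum_{t<T}b_t|r_t|\le1. \tag{3.5}$$
Let $x_k^*$ and $\phi^*$ be the solutions and maximizers of (3.1) with $Q$ in place of $\hat Q$.

The next proof uses a time-weighted form of the total variance argument of Azar, Munos and Kappen (2013). Lemma 1 iii) shows that the standard deviations $\sigma_n$ of the ladder are essentially the worst possible.

**Lemma 4.**

For every clocked rule, $x_k^\phi\le x_k^*$, with equality for $\phi^*$. If (3.2) holds, then for all $k$
$$\|x_k-x_k^*\|\le\varepsilon,\qquad x_k^{\hat\phi}\ge x_k^*-2\varepsilon .$$

**Proof:**

Fix a clocked rule and an initial pair $(i,k)$. Let $\mathcal F_t$ be the history of the process and the clock up to time $t$. Put $Y_t:=x_{k_t}(X_t)$ and $\bar Y_t:=\mathbb E(Y_{t+1}|\mathcal F_t)$. For $t<T$ put
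$$\xi_t:=(\hat Q-Q)y_{k_t}(X_t,A_t),\qquad \psi_t:=Y_t-r_t-\hat Qy_{k_t}(X_t,A_t)\ge0 .$$
Within this proof, set $r_t=\xi_t=\psi_t=0$ for $t\ge T$. Then
$$Y_t-\bar Y_t=r_t+\xi_t+\psi_t, \tag{3.6}$$
and summation gives
$$x_k(i)=x_k^\phi(i)+\mathbb E\sum_t(\xi_t+\psi_t). \tag{3.7}$$
Under $\hat\phi$ all $\psi_t$ vanish. Applying (3.7) in the special case $\hat Q=Q$ proves the first assertion.

Let $D$ be the supremum of $\mathbb E\sum_t|\xi_t|$ over all initial pairs and over the two rules $\hat\phi$ and $\phi^*$. It is finite because $|\xi_t|\le2B$ and $\mathbb ET\le8N$. From (3.5) and (3.7),
$$B\le1+D,\qquad x_k^*-D\le x_k\le x_k^{\hat\phi}+D\le x_k^*+D .$$
It therefore suffices to prove $D\le\varepsilon$. These inequalities and (3.7) also give $\mathbb E\sum_t\psi_t\le2D$ under both rules. From now on we use either of them.

For $t\ge1$ let $V_t:=\operatorname{Var}(Y_t|\mathcal F_{t-1})$. Then $V_t\le B^2$, and $V_t=0$ when $T<t$. Since $\mathbb EV_t=\mathbb EY_t^2-\mathbb E\bar Y_{t-1}^2$ and $\mathbb E\bar Y_t^2\to0$, equation (3.6) gives, for every $n\ge1$,
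$$\sum_{t\ge n}\mathbb EV_t\le\sum_{t\ge n}\mathbb E(Y_t^2-\bar Y_t^2)\le2B\sum_{t\ge n}\mathbb E(|r_t|+|\xi_t|+\psi_t).$$
For $t\ge1$ put $\tilde b_t:=b_{\min(t,N)}$ and $\tilde\sigma_t:=\sigma_{\min(t,N)}$, and put $\tilde b_0:=0$. Multiply the last inequality by $\tilde b_n-\tilde b_{n-1}\ge0$ and sum over $n$. Using (3.5) and $\tilde b_t\le\min(b_t,1/\varepsilon)$, we obtain
$$\sum_{t\ge1}\tilde b_t\,\mathbb EV_t\le2B(1+3D/\varepsilon).$$

Lemma 1 iii), applied to $V_t/B^2$, gives
$$\sqrt{V_t}\le B\tilde\sigma_t\mathbf 1\{T\ge t\}+\Gamma\tilde b_tV_t/B .$$
Moreover $\sum_{t\ge1}\tilde\sigma_t\mathbb P(T\ge t)\le\Gamma+8N\sigma_N\le9\Gamma$. Thus
$$\sum_{t\ge1}\mathbb E\sqrt{V_t}\le\Gamma(9B+2+6D/\varepsilon).$$

For $t<T$ we have $y_{k_t}(X_{t+1})=\mathbb E(Y_{t+1}|\mathcal F_t,X_{t+1})$, so $\operatorname{sd}_{X_t,A_t}(y_{k_t})\le\sqrt{V_{t+1}}$. Summing (3.2) along the process and taking the supremum gives
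$$D\le h\Gamma(9B+2+6D/\varepsilon)+8Nh^2B .$$
Here $h\Gamma=\varepsilon/32$, and $8Nh^2\le\varepsilon/32$ by lemma 1 ii). With $B\le1+D$ this yields
$$D\le\frac{\varepsilon(10B+2)+6D}{32}\le\frac{12\varepsilon+16D}{32}.$$
Hence $D\le\varepsilon$. □

It remains to remove the clock from the strategy.

**Theorem 3.**

If (3.2) holds, then $\|\hat v-v\|\le3\varepsilon$, and the stationary strategy $\hat f$ has loss at most $14\varepsilon$.

**Proof:**

Start the clock at $K+1$. Condition on its path and apply (3.4) with $n=T$. By (3.3) and lemma 3, every clocked rule satisfies
$$\Big|\,v-x^\phi_{K+1}-\mathbb E^\phi\sum_{t<T}g_t\,\Big|\le2\varepsilon. \tag{3.8}$$
A rule with all $g_t=0$ shows that $x^*_{K+1}\ge v-2\varepsilon$. The rule $\phi^*$ shows that $x^*_{K+1}\le v+2\varepsilon$. Lemma 4 now gives $\|\hat v-v\|\le3\varepsilon$ and $x^{\hat\phi}_{K+1}\ge v-4\varepsilon$. By (3.8), therefore, $\mathbb E^{\hat\phi}\sum_{t<T}g_t\le6\varepsilon$.

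On the event $k_t=K+1$, the rule $\hat\phi$ has used $\hat f$ at all times up to and including $t$. Since $g\ge0$, lemma 3 gives
$$\sum_{t=0}^N\mathbb E_{\hat f}\,g_t\le12\varepsilon .$$
Finally, (3.3) and (3.4) with $n=N+1$ give $v-v_{\hat f}\le12\varepsilon+2/a_{N+1}\le14\varepsilon$. □

## 4. Nearly optimal stationary strategies from inexact data

We keep the assumptions and notation of section 3 and verify (3.2), first for a given estimate and then for a simulator.

**Theorem 4.**

If $d(Q,\hat Q)\le\varepsilon/(64\sqrt H)$, then $\|\hat v-v\|\le3\varepsilon$ and $\hat f$ has loss at most $14\varepsilon$.

**Proof:**

Let $q$ and $\hat q$ be the two laws at $(i,u)$, and write $d=d(Q,\hat Q)$. We have
$$\hat q-q=2\sqrt q\,(\sqrt{\hat q}-\sqrt q)+(\sqrt{\hat q}-\sqrt q)^2 .$$
Multiply by $y_k-Qy_k(i,u)$ and sum over $S$. The Cauchy–Schwarz inequality gives
$$|(\hat Q-Q)y_k(i,u)|\le2d\operatorname{sd}_{i,u}(y_k)+2d^2B .$$
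Since $2d\le h$, theorem 3 applies. □

Let $L(\Delta)$ be the minimax loss over $\mathcal M(a,b)$ when the strategy must be chosen from an estimate with $d(Q,\hat Q)\le\Delta$. Put
$$\varepsilon(\Delta):=\sup\{\varepsilon\le\varepsilon_0:\ \varepsilon\le64\Delta\sqrt{H(\varepsilon)}\}.$$
By lemma 1 this set is nonempty, and $\varepsilon(\Delta)<\varepsilon_0$ for all sufficiently small $\Delta>0$.

**Corollary 1.**

If $\varepsilon(\Delta)<\varepsilon_0$, then
$$\varepsilon(\Delta)/256\le L(\Delta)\le14\,\varepsilon(\Delta).$$
On the class $z_a\le1$, we have $L(\Delta)=O(\Delta)$ as $\Delta\to0$ if and only if $\sum1/a_n<\infty$. On the class $w_a\le1$, we have $L(\Delta)/\Delta\to\infty$ for every $a$.

**Proof:**

Apply theorem 1 with $\lambda=1/64$ to each $\varepsilon$ in the defining set, and theorem 4 to each $\varepsilon\in(\varepsilon(\Delta),\varepsilon_0]$. If $H$ is bounded, then $\varepsilon(\Delta)=O(\Delta)$. If $H\to\infty$ as $\varepsilon\to0$, then every fixed multiple of $\Delta$ lies in the defining set once $\Delta$ is small enough. □

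For a simulator we adapt the absorbing state argument of Agarwal, Kakade and Yang (2020). The argument costs only a logarithmic factor because (3.1) has just $K+1$ unknowns at each state.

**Theorem 5.**

Let $S$ be finite and $0<\delta<1$. Let $\hat Q$ be the empirical law obtained from $m$ calls at each pair $(i,u)$, where
$$m\ge2^{13}\,\frac{H\ell}{\varepsilon^2},\qquad \ell:=\log\frac{|S||A|}{\delta}+3(K+1)\log\frac{45N}{\varepsilon}.$$
Then, with probability at least $1-\delta$, we have $\|\hat v-v\|\le3\varepsilon$ and $\hat f$ has loss at most $14\varepsilon$.

**Proof:**

Fix a state $i$. For $c\in[-8N,8N]^{K+1}$, define $x_k^c$ and $y_k^c$ by (3.1), with the equation at state $i$ replaced by $x_k^c(i)=c_k$. For fixed $c$ these functions are independent of the samples drawn at $i$. For $c=(x_k(i))_k$ they equal $x_k$ and $y_k$, by uniqueness.

The differences $e_k:=\|x_k^c-x_k^{c'}\|$ satisfy $e_0=0$ and
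$$e_k\le\max\{|c_k-c_k'|,\ (1-\eta_k)e_k+\eta_ke_{k-1}\}.$$
By induction $e_k\le\|c-c'\|$, and so $\|y_k^c-y_k^{c'}\|\le\|c-c'\|$.

Put $\mu:=h^2/5$. Choose a grid such that each $c$ is within $\mu$ of a grid point. Since $\Gamma\le N$, we need at most $\lceil8N/\mu\rceil\le(35N/\varepsilon)^3$ values per coordinate.

For a fixed function $y$, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
$$|(\hat Q-Q)y(i,u)|\le\sqrt{\frac{2\ell}m}\operatorname{sd}_{i,u}(y)+\frac{4\ell}{3m}\|y\|\le\frac h2\operatorname{sd}_{i,u}(y)+\frac{h^2}6\|y\| .$$
The last step uses $m\ge8\ell/h^2$. Apply this to $y_k^c$, conditionally on the samples at the other states, for all $i,u,k$ and all grid points $c$. The total failure probability is at most
$$2(K+1)\,|S||A|\,(35N/\varepsilon)^{3(K+1)}e^{-\ell}\le\delta .$$
Outside this event, approximating $(x_k(i))_k$ by a grid point gives
$$|(\hat Q-Q)y_k(i,u)|\le2\mu+\frac h2\big(\operatorname{sd}_{i,u}(y_k)+\mu\big)+\frac{h^2}6(B+\mu)\le h\operatorname{sd}_{i,u}(y_k)+h^2B .$$
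This is (3.2), so theorem 3 applies. □

## 5. Polynomial weights

The ladder needs more states as $\varepsilon$ decreases. This section shows that for polynomial weights five states already force the same exponent.

Let $a_n=\max(1,n)^\alpha$ with $\alpha>0$. Let either $b=0$, or $b_n=\max(1,n)^\beta$ with $0\le\beta\le\alpha$. Put
$$\kappa:=2+\frac2\alpha\quad\text{if }b=0,\qquad \kappa:=2+\frac{(1-\beta)^+}{\alpha}\quad\text{otherwise}.$$
Since $N=\lfloor\varepsilon^{-1/\alpha}\rfloor$, the quantity $H/\varepsilon^2$ has order $\varepsilon^{-\kappa}$, with an extra factor $\log(1/\varepsilon)$ when $\beta=1$. By corollary 1, $L(\Delta)$ has order $\Delta^{2/\kappa}$ as $\Delta\to0$, except that the order is $\Delta\sqrt{\log(1/\Delta)}$ when $\beta=1$.

Let $M(\varepsilon,\delta)$ be the least budget of an algorithm which, in every model of $\mathcal M(a,b)$ on $S$ and $A$, returns a nonrandomized stationary strategy of loss at most $\varepsilon$ with probability at least $1-\delta$.

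**Theorem 6.**

There are constants $c,C>0$, depending only on the weights, such that for $|S|\ge5$, $|A|\ge2$, $0<\delta\le1/8$ and $\varepsilon\le c$,
$$c\,|S||A|\,\varepsilon^{-\kappa}\log\frac1\delta\ \le\ M(\varepsilon,\delta)\ \le\ C\,|S||A|\,\varepsilon^{-\kappa}\Big(\log\frac{|S||A|}\delta+\log^2\frac1\varepsilon\Big),$$
except that for $\beta=1$ the upper bound has an extra factor $\log(1/\varepsilon)$.

**Proof:**

The upper bound is theorem 5 with $\varepsilon/14$ in place of $\varepsilon$. For the lower bound choose
$$(n_0,p):=\begin{cases}(N,\,1)&\text{if }b=0,\\ (N,\,N^{-1-\beta})&\text{if }\beta<1,\\ (1,\,1)&\text{if }\beta\ge1.\end{cases}$$
Put $\gamma:=\varepsilon/(4n_0)$. Since $\varepsilon N^\alpha\le1$, we have $2\gamma\le p/2$ in each case.

Take $J:=\lfloor(|S|-1)/4\rfloor$ components of four states, and make the remaining states absorbing with reward $0$. A component has a decision state with reward $0$, and three states $s\in\{-1,0,1\}$ with reward $\rho s$, where $\rho$ is chosen below. Each action at a decision state has a grade $\nu\in\{0,1,2\}$. It leads to $s=\pm1$ with probabilities $(p\pm\nu\gamma)/2$, and otherwise to $s=0$. From $s$ the process returns to the decision state with probability $1-1/n_0$, and is otherwise absorbed.

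The $l$-th decision is reached with probability at most $(1-1/n_0)^{l-1}$, and its reward arrives by time $2l$. There is a constant $C_\alpha$ such that
$$\sum_{l\ge1}(2l)^t(1-1/n_0)^{l-1}\le C_\alpha n_0^{1+t},\qquad 0\le t\le\alpha .$$
Hence $w_a\le\rho(1+2\gamma C_\alpha n_0^{1+\alpha})\le\rho(1+C_\alpha)$. If $b\ne0$, also $z_b\le\rho(1+pC_\alpha n_0^{1+\beta})=\rho(1+C_\alpha)$. With $\rho:=1/(1+C_\alpha)$, all these models belong to $\mathcal M(a,b)$. Always using an action of grade $\nu$ earns $\rho\nu\varepsilon/4$ from the decision state.

We now compare models as in Mannor and Tsitsiklis (2004). In the base model, action $1$ has grade $1$ in every component and all other actions have grade $0$. Consider an algorithm with budget $M$ which attains loss $\rho\varepsilon/8$ with probability at least $1-\delta$. In the base model, some action of grade $0$ receives at most $M/(J(|A|-1))$ calls in expectation. Raise its grade to $2$ to obtain a second model. The relative entropy of one call of this action is
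$$-\frac p2\log\Big(1-\frac{4\gamma^2}{p^2}\Big)\le\frac{4\gamma^2}p=\frac{\varepsilon^2}{4n_0^2p}.$$

In the affected component, the algorithm must choose action $1$ in the base model and a different action in the second model. The Bretagnolle–Huber inequality states that $\mathbb P(F^c)+\mathbb P'(F)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P'))$ for every event $F$. It gives
$$M\ge J(|A|-1)\,\frac{4n_0^2p}{\varepsilon^2}\,\log\frac1{4\delta}.$$
Since $n_0^2p/\varepsilon^2$ has order $\varepsilon^{-\kappa}$, rescaling $\varepsilon$ completes the proof. □

## 6. Policy iteration on the estimate

A simpler method than (3.1) is to apply policy iteration to the estimated model, possibly with a discount factor chosen in advance. We show that on the class $w_a\le1$ this need not attain the minimax loss.

**Theorem 7.**

Let $0<\Delta\le1/2$ and $0<\zeta\le1$. There are a finite model in $\mathcal M(a,0)$ and an estimate with $d(Q,\hat Q)\le\Delta$ such that every stationary strategy which is optimal for the estimate with discount factor $\zeta$ has loss at least $\sqrt\Delta/(8a_1)$. For $\zeta=1$ the loss can be made equal to $1$.

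**Proof:**

Suppose first that $1-\zeta>\sqrt\Delta/2$. Take $\hat Q=Q$ and an initial state with two actions. One earns $(1+\zeta)/(2a_1)$ at time $0$. The other earns $1/a_1$ at time $1$. After its reward the process is absorbed, so $w_a\le1$. Discounting selects the first action, whose loss is $(1-\zeta)/(2a_1)\ge\sqrt\Delta/(4a_1)$.

Now suppose that $1-\zeta\le\sqrt\Delta/2$. In the initial state, one action leads to absorption with reward $0$. The other has reward $-c$, with $0<c\le1$, and leads through $n_0$ stages before absorption. Each stage has two states, with rewards $\pm1/2$. They are entered with probabilities $1/2$ under $Q$ and $(1\pm\Delta)/2$ under $\hat Q$. As in theorem 1, $d(Q,\hat Q)\le\Delta$. Under $Q$ all expected rewards after time $0$ vanish. So $w_a\le1$, and the second action has loss $c$.

The discounted estimate strictly prefers the second action if $\frac\Delta2\sum_{n=1}^{n_0}\zeta^n>c$. For $n_0=\lfloor\Delta^{-1/2}\rfloor$ we have $\zeta^{n_0}\ge1/2$, so we may take $c=\sqrt\Delta/8$. For $\zeta=1$ we may take $n_0>2/\Delta$ and $c=1$. □

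For $a_n=\max(1,n)^\alpha$ with $\alpha>1$, the minimax loss on this class has order $\Delta^{\alpha/(\alpha+1)}=o(\sqrt\Delta)$. Method (3.1) attains this order, and no discount factor depending only on $a$ and $\Delta$ does.
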